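# The Price of a Fixed Partition for Max-Affine Estimators in Convex Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well convex functions can be approximated and estimated by max-affine functions that induce a partition chosen in advance. In every fixed dimension $d\ge2$, the best partition of the cube into $K$ convex cells approximates Lipschitz convex functions in $L_p$ at the rate $K^{-(1+1/p)/d^2}$, up to logarithms. An explicit hyperplane arrangement attains this rate. For regression with $n$ uniform covariates and $d\ge3$, the best risk over all label-independent partitions into $K\le0.99n$ cells is $K^{-3/d^2}$, again up to logarithms. Partitions into well-shaped cells do not converge at all, and in particular the estimator based on farthest-point clustering is inconsistent. The results also give the optimal exponent for polytopes whose Minkowski summands approximate every convex body.

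## 1 INTRODUCTION

Convex nonparametric least squares (CNLS) is a quadratic program with one hyperplane per sample point (Boyd and Vandenberghe, 2004, Section 6.5.5). A natural way to shrink it is to cluster the covariates into $K$ cells and let the points of each cell share a hyperplane. The fit is then a max-affine function that *induces* the partition, and it is still found by a quadratic program (Balázs et al., 2015, Section 4.4). Siahkamari et al. (2020) suggested computing the cells by farthest-point clustering (FPC).

Balázs (2022) pointed out that these methods had no generalization bounds, and identified the approximation error as the obstacle. His APCNLS estimator avoids it by allowing a penalized violation of the convexity constraints. This leaves two questions. Is the relaxation necessary? And if convexity is imposed exactly, what can the best partition achieve?

### 1.1 Contribution of the paper

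This paper answers both questions. The table lists worst-case squared $L_2$ approximation errors for Lipschitz convex functions on $[0,1]^d$.

| Class with $K$ cells | Error | Source |
|---|---|---|
| Max-affine, cells adapted to the target | $O(K^{-4/d})$ | Balázs et al. (2015) |
| FPC cells, convexity relaxed | $O(K^{-2/d})$ | Balázs (2022) |
| Max-affine, best fixed cells | $\tilde\Theta(K^{-3/d^2})$ | Theorem 4.1 |
| Max-affine, well-shaped fixed cells | $\Theta(1)$ | Theorem 4.3 |

Thus exact convexity on a fixed partition squares the dimension in the exponent.

The lower bound remains true when the partition is imposed only on the sample (Theorem 4.2). For $d\ge4$, Lipschitz CNLS has risk $\tilde O(n^{-2/d})$ with $n$ cells. Reducing the number of cells by one percent, in any way that ignores the labels, raises the worst-case risk to $\Omega(n^{-3/d^2})$. Removing the relaxation from APCNLS makes it inconsistent (Theorem 4.3).

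### 1.2 Related literature

The closest earlier work concerns finite elements. Choné and Le Meur (2001) proved that convex piecewise-linear elements fail to approximate some convex functions for a wide class of refined meshes. Le Meur (2017) showed that the obstruction is local and not confined to structured meshes, and traced it to a lack of richness in the refinement. The obstruction has motivated weaker notions of discrete convexity (Aguilera and Morin, 2009) and adaptive constraints (Mirebeau, 2016). Theorem 4.3 assumes nothing about the refinement or the directions of the facets, and it allows the gaps between cells that a finite sample leaves.

Houska et al. (2026) proved that classes of polytopes with a fixed face configuration can approximate all convex bodies to any prescribed accuracy. Corollary 4.4 gives the least number of vertices for a fixed normal fan, up to logarithms. I know of no earlier determination of this exponent or of the one in Theorem 4.1.

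When the approximant need not be convex, interpolation on a tensor grid has $L_p$ error $K^{-(1+1/p)/d}$ (Bonito et al., 2026). Estimators that are not tied to a fixed partition can nearly attain the minimax risk $n^{-4/(4+d)}$ in time $n^{O(d)}$ (Kur and Putterman, 2022).

The proofs borrow several classical tools:

- the regions of Macbeath (1952), used for polytope approximation by Arya et al. (2017), among others;
- Lipschitz truncation by maximal functions (see Evans and Gariepy, 1992, Section 6.6);
- a count of pairwise tube intersections in the manner of Córdoba (1977);
- the divergence structure of Hessian invariants (Reilly, 1973).

## 2 PROBLEM SETTING

Fix $d\ge2$, and let $\Omega\doteq[0,1]^d$ and $[n]\doteq\{1,\dots,n\}$. Positive constants $c,C$ depend only on $d$ unless stated otherwise, and may change between occurrences. For functions, $\|\cdot\|_p$ is the norm of $L_p(\Omega)$. The Euclidean norm is $\|\cdot\|$, with closed balls $\mathcal B(x,r)$. The symbol $|\cdot|$ also denotes volume or cardinality.

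### 2.1 Convex regression

Let $\mathcal F$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$ with $|f(0)|\le1$. Let $\mathcal F^{\rm sm}$ consist of its members with a $1$-Lipschitz gradient.

The data are $n$ independent copies of a pair $(x,y)$, where $x$ is uniform on $\Omega$ and $y=f_*(x)+\xi$. The noise satisfies $\mathbb E[\xi|x]=0$ and $\mathbb E[e^{\xi^2/\sigma^2}|x]\le2$. The empirical risk is $\mathcal L_n(f)\doteq\frac1n\sum_i(f(x_i)-y_i)^2$.

### 2.2 Max-affine functions and partitions

For a finite family $\mathcal S$ of convex sets, let $\mathcal H(\mathcal S)$ be the class of max-affine functions that are affine on every member of $\mathcal S$. The number of hyperplanes is unrestricted. This class is closed under positive scaling and under adding affine functions.

A *convex partition* of $\Omega$ is a finite cover by convex bodies in $\Omega$ with disjoint interiors. Define
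$$
e_p(K,\mathcal F)\doteq\inf_{\mathcal S}\ \sup_{f\in\mathcal F}\ \inf_{g\in\mathcal H(\mathcal S)}\|f-g\|_p ,
$$
where $\mathcal S$ ranges over convex partitions with at most $K$ cells. A cell $S$ is *$\alpha$-fat* if it contains a ball of radius $\alpha\operatorname{diam}S$.

A function $g=\max_k\ell_k$, with each $\ell_k$ affine, *induces* a partition $\{\mathcal C_k\}$ of $[n]$ if $g(x_i)=\ell_k(x_i)$ for all $i\in\mathcal C_k$. By convexity, $g=\ell_k$ on the whole of $\operatorname{conv}\{x_i:i\in\mathcal C_k\}$.

A *$K$-cell estimator* first chooses a partition of $[n]$ into at most $K$ cells, using only the covariates and independent randomness. It then outputs any max-affine function inducing that partition.

### 2.3 Second differences

Write $\Delta_vg(x)\doteq g(x+v)+g(x-v)-2g(x)$. For convex $g$ this is a nonnegative, even, convex function of $v$. The distributional Hessian $\nabla^2g$ is a measure with positive semidefinite values. Taylor's formula gives, for a unit vector $e$ and a compact set $B$,
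$$
\int_B\Delta_{Re}\,g\le R^2\,e^\top\nabla^2g\big(B+[-R,R]e\big)\,e. \tag{1}
$$
Every convex $g$ also satisfies
$$
\sup_{\mathcal B(x,r)}\|\nabla g\|\le Cr^{-d-1}\int_{\mathcal B(x,2r)}|g|, \tag{2}
$$
and likewise for cubes (Evans and Gariepy, 1992, Section 6.3). In particular, $L_1$ convergence of convex functions implies locally uniform convergence in the interior.

The support function of a compact set $E$ is $h_E(u)\doteq\max_{z\in E}u^\top z$.

## 3 THE PROPOSED ALGORITHM

Let $A_0,N_0$ be the constants supplied by Lemma 4.5, which depend only on $d$. For an integer $N\ge N_0$, let $\mathcal V_N$ be the set of nonzero vectors
$$
(j2^k,\ n_2,\dots,n_{d+1}),\qquad |j|\le A_0\ln N,\quad 1\le2^k\le4N,\quad |n_i|\le A_0N\ln N, \tag{3}
$$
with $j,k,n_i$ integers. The first coordinate takes only $O(\ln^2N)$ values, so $|\mathcal V_N|\le CN^d\ln^{d+2}N$.

The hyperplanes $\{x:v^\top(x,1)=0\}$, $v\in\mathcal V_N$, cut $\Omega$ into a convex partition $\mathcal S_N$ with at most $(1+|\mathcal V_N|)^d$ cells.

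**Algorithm 1** (input: the data and $K\ge2$)

1. Take the largest $N\ge N_0$ with $(1+|\mathcal V_N|)^d\le K$, and group the sample into cells $\mathcal C_k$ according to $\mathcal S_N$. If there is no such $N$, use a single cell.
2. Minimize $\sum_k\sum_{i\in\mathcal C_k}(\ell_k(x_i)-y_i)^2$ over affine functions $\ell_k$ with coefficients in $[-10\sqrt d,10\sqrt d]$, subject to $\ell_k(x_i)\ge\ell_l(x_i)$ for all $k,l$ and $i\in\mathcal C_k$.
3. Output $f_n\doteq\max_k\ell_k$.

Step 2 is the partitioned quadratic program of Balázs et al. (2015) with bounded coefficients. The new ingredient is the partition. The maximality of $N$ gives
$$
1/N\le CK^{-1/d^2}\ln^2K. \tag{4}
$$

## 4 THEORETICAL GUARANTEES

**Theorem 4.1.** *For all $1\le p\le\infty$ and $K\ge2$,*
$$
cK^{-(1+1/p)/d^2}\le e_p(K,\mathcal F)\le CK^{-(1+1/p)/d^2}\ln^4K,
$$
$$
cK^{-2/d^2}\le e_p(K,\mathcal F^{\rm sm})\le CK^{-2/d^2}\ln^4K.
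$$
*The partition of Algorithm 1 attains all the upper bounds simultaneously.*

**Theorem 4.2.** *For every $\tau\in(0,1)$ there are $c_\tau,n_\tau>0$, depending only on $d$ and $\tau$, such that for $n\ge n_\tau$ and $2\le K\le(1-\tau)n$, every $K$-cell estimator satisfies*
$$
\sup_{f_*\in\mathcal F}\mathbb E\|f_n-f_*\|_2^2\ge c_\tau K^{-3/d^2}.
$$
*This holds for any noise distribution, including zero noise. For all $n,K\ge2$ and $f_*\in\mathcal F$, Algorithm 1 satisfies*
$$
\mathbb E\|f_n-f_*\|_2^2\le CK^{-3/d^2}\ln^6K+C(1+\sigma)\,n^{-\min\{1/2,\,2/d\}}\ln n.
$$

For $d\ge3$ these bounds match up to logarithms over the whole range of $K$. For $d=2$ they match when $K\le n^{2/3}$.

**Theorem 4.3.** *For every $\alpha\in(0,1)$ there are $\zeta,c_\alpha\in(0,1)$, depending only on $d$ and $\alpha$, such that the quadratics $q(x)\doteq x_d^2/2$ and $q'(x)\doteq(x_d+\zeta x_1)^2/2$ have the following properties.*

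*(a) For every convex partition $\mathcal S$ with $\alpha$-fat cells and all $g,g'\in\mathcal H(\mathcal S)$,*
$$\|g-q\|_1+\|g'-q'\|_1\ge c_\alpha.$$

*(b) Take a suitable $\alpha=\alpha(d)$. For all large $n$, every estimator inducing the FPC Voronoi partition, with a label-independent number of cells $K\le cn/\ln n$, satisfies*
$$\max_{f_*\in\{q,q'\}}\mathbb E\|f_n-f_*\|_2^2\ge c.$$

Part (a) applies to every shape-regular family of finite element meshes. Part (b) covers the adaptive FPC partition of Balázs (2022), which has at most $\lceil n^{d/(2+d)}\rceil$ cells.

A polytope is a *weak Minkowski summand* of a polytope $Q$ if its support function is linear on every normal cone of $Q$.

**Corollary 4.4.** *Let $D\ge3$. Consider polytopes $Q\subset\mathbb R^D$ such that every nonempty compact convex subset of the unit ball is within Hausdorff distance $\epsilon$ of a weak Minkowski summand of $Q$. As $\epsilon\to0$, the least number of vertices of such a polytope is $\tilde\Theta(\epsilon^{-(D-1)^2})$.*

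The rest of this section derives these results from three geometric lemmas, which are proved in Appendix A.

### 4.1 Proof of the upper bounds

Rounding the $d+1$ coefficients of every supporting hyperplane to a grid of step $1/N$ produces about $N^{d+1}$ possible creases. The first lemma reduces this to about $N^d$. It also makes the error of order $N^{-2}$ wherever the target is smooth.

**Lemma 4.5.** *There are $A_0,N_0$ such that for $N\ge N_0$ and every nonempty compact convex $E\subseteq[-1,1]^{d+1}$, some finite set $Y\subseteq E+[-C/N,C/N]^{d+1}$ has the following properties.*

*(i) If distinct $y,y'\in Y$ both attain $h_Y(u)$ for some $u\ne0$, then $y-y'$ is a multiple of a vector in $\mathcal V_N$.*

*(ii) With $t\doteq C/N$, every $u$ with $\|u\|_1\le d+1$ satisfies*
$$0\le h_Y(u)-h_E(u)\le CN^{-2}+\max_i\Delta_{te_i}h_E(u).$$

Assume that $K$ is large, since otherwise the upper bounds hold by adjusting $C$.

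**Theorem 4.1.** Given $f\in\mathcal F$, let $E$ be the closed convex hull of the coefficient vectors of its supporting affine functions at points of $[-1,2]^d$. Then $E\subseteq[-5\sqrt d,5\sqrt d]^{d+1}$, and $h_E(x,1)=f(x)$ on $[-1,2]^d$.

Apply Lemma 4.5 to $E/(5\sqrt d)$, scale back, and put $g(x)\doteq h_Y(x,1)$. For large $N_0$, the coefficients of $g$ obey the bounds of Algorithm 1. By (i), the maximizer in $Y$ is unique in the interior of each cell of $\mathcal S_N$, and is therefore constant there. Hence $g\in\mathcal H(\mathcal S_N)$.

For $x\in\Omega$, write $(x,1)\pm te_i=r_\pm(x_\pm,1)$. Then $r_++r_-=2$ and $\|x_\pm-x\|_1\le2dt$. If $\ell$ supports $f$ at $x$, then
$$
\Delta_{te_i}h_E(x,1)=\sum_\pm r_\pm(f-\ell)(x_\pm)\le2\max_\pm\Delta_{x_\pm-x}f(x)\le2\max_{k\in[d]}\Delta_{2dte_k}f(x).
$$
Consequently,
$$
0\le g-f\le CN^{-2}+2\sum_{k\in[d]}\Delta_{2dte_k}f\qquad\text{on }\Omega .
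$$
Each second difference is at most $C/N$ pointwise, and its integral is at most $C/N^2$ by (1). Thus $\|g-f\|_p\le CN^{-1-1/p}$. For $f\in\mathcal F^{\rm sm}$, each is at most $C/N^2$ pointwise. Now apply (4).

**Theorem 4.2.** Construct $g$ as above for $f_*$. Its pieces on the occupied cells are feasible in Step 2, so $\mathcal L_n(f_n)\le\mathcal L_n(g)$. Therefore
$$
\mathbb E\|f_n-f_*\|_2^2\le\|g-f_*\|_2^2+\mathbb E\sup_fZ_f,\qquad Z_f\doteq\|f-f_*\|_2^2-\mathcal L_n(f)+\mathcal L_n(f_*).
$$
The supremum is over convex functions on $\Omega$ with values and Lipschitz constants bounded by $C$. The logarithm of the sup-norm $u$-covering number of this class is at most $Cu^{-d/2}$ (Bronshtein, 1976).

We have $Z_{f_*}=0$, and $Z_f-Z_{f'}$ is an average of independent centered variables bounded by $C(1+|\xi_i|)\|f-f'\|_\infty$. Dudley's chaining bound therefore gives
$$
\mathbb E\sup_fZ_f\le C(1+\sigma)\inf_{0<\epsilon\le1}\Big(\epsilon+n^{-1/2}\int_\epsilon^Cu^{-d/4}\,du\Big)\le C(1+\sigma)n^{-\min\{1/2,2/d\}}\ln n.
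$$
The claim follows from $\|g-f_*\|_2^2\le CN^{-3}$ and (4).

**Corollary 4.4.** Put $d=D-1$, take $N$ of order $1/\epsilon$, and let $Q\doteq\sum_{v\in\mathcal V_N}[-v,v]$. The normal cones at its vertices are the chambers cut out by the hyperplanes $v^\perp$. There are at most $2(1+|\mathcal V_N|)^d$ of them. By Lemma 4.5, $\operatorname{conv}Y$ is a weak summand of $Q$ within distance $C/N$ of $E$. ∎

### 4.2 Proof of the lower bounds

A data cell may consist of only two points, so the argument must work with segments. A *$(\tau,\rho)$-system* is a family of at least $\tau\rho^{-d}$ segments $[p_j,p_j']\subseteq\Omega$ such that
$$
\|p_j'-p_j\|_\infty\ge\rho,\qquad\|p_j-p_l\|_\infty\ge\rho\quad(j\ne l).
$$
Let $x_{-k}$ denote $x$ without its $k$-th coordinate. Let $\mathcal T(\kappa,w)$ consist of the affine functions
$$
\lambda(x)=x_k-a^\top x_{-k}-b,\qquad k\in[d],\quad a\in(w\mathbb Z\cap[0,\kappa/d])^{d-1},\quad b\in w\mathbb Z\cap[\kappa,1-2\kappa].
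$$

**Lemma 4.6.** *For every $\tau\in(0,1]$ there are $\kappa\in(0,1/8]$ and $\eta,\rho_0>0$, depending only on $d$ and $\tau$, with the following property. Let $\mathcal S$ be a $(\tau,\rho)$-system with $\rho\le\rho_0$, and put $w\doteq\kappa\rho^{1/d}/(32d)$. Then at least a fraction $\kappa/d$ of the functions $\lambda\in\mathcal T(\kappa,w)$ are* blocked, *meaning that*
$$
\int_{\Omega\cap\{|\lambda|\le w\}}|g-w\varphi(\lambda/w)|\ge\eta w^2 \tag{5}
$$
*for all $g\in\mathcal H(\mathcal S)$ and for both $\varphi(s)=|s|$ and $\varphi(s)=s^2$.*

This lemma explains the exponent $d^2$. With $K$ cells there is a system at scale $\rho\asymp K^{-1/d}$, and it blocks approximation at the much larger scale $w\asymp\rho^{1/d}$.

If $\lambda$ is blocked, Hölder's inequality gives
$$
\|g-|\lambda|\|_p\ge\tfrac12\eta\,w^{1+1/p}\qquad\text{for all }g\in\mathcal H(\mathcal S). \tag{6}
$$
Note that $|\lambda|/2\in\mathcal F$.

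**Theorem 4.1.** Let $K$ convex sets cover $\Omega$. Take $\tau=1/2$ and a grid of step $\rho=1/m$, where $m$ is the least integer with $m^d\ge2K$ and $1/m\le\rho_0$. Assign each grid point to one set containing it. At least $m^d-K\ge m^d/2$ points share their set with another grid point. This gives a $(1/2,\rho)$-system whose segments lie within the sets, with $w\asymp K^{-1/d^2}$. The bound for $\mathcal F$ follows from (6).

For the smooth class, choose $(k,a)$ for which at least $c/w$ offsets $b$ are blocked. Let $f(x)\doteq(x_k-a^\top x_{-k})^2$. For each such $b$, the function $f-\lambda^2$ is affine. Applying (5) to $(g-f+\lambda^2)/w$ shows that $|g-f|$ has integral at least $\eta w^3$ over the slab $\{|\lambda|\le w\}$. Almost every point lies in at most two slabs, so $\|g-f\|_1\ge cw^2$. Finally, a constant multiple of $f$ agrees on $\Omega$ with a member of $\mathcal F^{\rm sm}$, obtained by continuing the parabola linearly.

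**Theorem 4.2.** We may assume $\tau\le1/2$. Put
$$
n_0\doteq\max\{n_\tau,\lceil K/(1-\tau)\rceil\}\le n,\qquad \rho\doteq\tfrac12\big(\tau/(4n_0)\big)^{1/d},\qquad\tau'\doteq\tau^22^{-d-3},
$$
where the integer $n_\tau$ is large enough that $\rho\le\rho_0(\tau')$.

Consider only the first $n_0$ covariates. The expected number of them having another within sup-distance $\rho$ is at most $n_0^2(2\rho)^d=\tau n_0/4$. With probability at least $1/2$, there are at most $\tau n_0/2$ such points.

For any partition, at least $n_0-K\ge\tau n_0$ of these covariates share a cell with another one. On the event above, the convex hulls of the cells therefore contain a system of at least $\tau n_0/2=\tau'\rho^{-d}$ segments.

The family $\mathcal T(\kappa,w)$ is deterministic, and the joint law of the covariates and the partition does not depend on $f_*$. By (6), the risk averaged over $f_*=|\lambda|/2$, $\lambda\in\mathcal T(\kappa,w)$, is at least
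$$
\frac12\cdot\frac\kappa d\cdot\frac{\eta^2w^3}{16}\ge c_\tau K^{-3/d^2}.
$$

**Corollary 4.4.** If $Q$ has $K$ vertices, its normal cones cover $\Omega\times\{1\}$ by $K$ convex sets. Each $|\lambda|/2$ equals $h_E(\cdot,1)$ for a segment $E$ in the unit ball. The argument for Theorem 4.1 with $p=\infty$ gives $\epsilon\ge cK^{-1/d^2}$. ∎

### 4.3 Well-shaped cells

The *$r$-core* of a convex cell $S$ is the convex set $\{x:\mathcal B(x,r)\subseteq S\}$.

**Lemma 4.7.** *The conclusion of Theorem 4.3(a) holds even if the max-affine functions $g,g'$ are only required to be affine on the $r$-cores of the cells. Here $r\doteq c_\alpha'\min_{S\in\mathcal S}\operatorname{diam}S$, and $c'_\alpha>0$ depends only on $d$ and $\alpha$.*

**Proof of Theorem 4.3.** Part (a) is immediate from the lemma.

For (b), use a union bound over a grid. With probability at least $1-1/n$, every point of $\Omega$ is within $r_n\doteq C(\ln n/n)^{1/d}$ of a covariate. Work on this event.

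Let $\delta$ be the largest distance from a covariate to its nearest center. FPC always adds the farthest covariate (Gonzalez, 1985), so its centers are at least $\delta$ apart. They cover $\Omega$ with radius $\delta+r_n$, which forces $\delta+r_n\ge cK^{-1/d}$. Hence $r_n/\delta$ is as small as desired when $K\ln n/n$ is small enough.

Each Voronoi cell in $\Omega$ has diameter at most $4\delta$. It contains the part of $\Omega$ within $\delta/2$ of its center, and so contains a ball of radius $c\delta$. The cells are therefore $\alpha(d)$-fat, and we may assume that the core radius in Lemma 4.7 satisfies $r\ge3r_n$.

Each core lies in the convex hull of the covariates assigned to its cell. Otherwise, separation would give a half-ball of radius $r$ in that cell whose interior contains no covariate. This contradicts the definition of $r_n$.

By Lemma 4.7, one of $q,q'$ is now at $L_1$ distance at least $c_\alpha/2$ from every function inducing the partition. Averaging the risk over these two targets proves (b). ∎

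## 5 CONCLUSIONS

Max-affine least squares on a precomputed partition can be consistent, but its optimal rate has $d^2$ in the exponent and it requires some arbitrarily thin cells. The relaxation in APCNLS is therefore necessary for its partition. For $d\ge3$, no other label-independent partition with at most $0.99n$ cells can replace that relaxation at a comparable rate.

Three questions remain open: the logarithmic gap in Theorem 4.1, the planar regression rate for $K>n^{2/3}$, and the optimal exponent for covariates of low intrinsic dimension.

## A Detailed proofs

### A.1 Proof of Lemma 4.5

Each point of $E$ receives a lattice, which is coarse where $E$ has long chords, and a radius within which it may be rounded. The radius is concave enough to force adjacent vertices to use comparable lattices.

Put $\delta\doteq1/N$ and $\epsilon\doteq1/\ln N\le1/4$. For $z\in E$, let $M(z)\doteq\{v:z\pm v\in E\}$ be the centered Macbeath region. Define
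$$
\mu_i(z)\doteq\max_{v\in M(z)}v_i,\qquad m\doteq\delta+\sum_{i=1}^{d+1}\mu_i,\qquad s\doteq\mu_1+\delta m,\qquad\beta\doteq\delta\,m^{1-2\epsilon}s^\epsilon .
$$
The set $\{(z,v):z\pm v\in E\}$ is convex, so $\mu_i$, $m$ and $s$ are concave. So is $\beta$, because $\beta/\delta$ is a weighted geometric mean of $m$, $s$ and $1$. Since $\delta\le m\le d+2$, $\delta\le s/m\le2$ and $\delta^\epsilon=1/e$,
$$
c\,\delta m\le\beta\le C\delta m. \tag{7}
$$

Let $\theta\doteq c_0\epsilon$, where the small constant $c_0$ is chosen in Step 2. Write $\lfloor x\rfloor_2$ for the largest integer power of two not exceeding $x$. Set
$$
\Lambda(z)\doteq\lfloor\theta s(z)\rfloor_2\mathbb Z\times\big(\lfloor\theta\delta m(z)\rfloor_2\mathbb Z\big)^d,\qquad
Y\doteq\bigcup_{z\in E}\{y\in\Lambda(z):\|y-z\|_\infty\le\beta(z)\}.
$$
All these lattices lie in $(\lfloor\theta\delta^2\rfloor_2\mathbb Z)^{d+1}$, so $Y$ is finite. By (7), it lies within $C/N$ of $E$.

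**Step 1: rounding.** There is a constant $C_1$, independent of $c_0$, such that
$$
h_Y(u)\ge u^\top z+(1-C_1\theta)\beta(z)\qquad\text{for }z\in E,\ \|u\|_1=1. \tag{8}
$$

Choose $v\in M(z)$ with $u^\top v\ge0$ and $v_1=\varsigma\mu_1(z)$ for some $\varsigma\in\{-1,1\}$. This is possible because $M(z)$ is symmetric. For $0\le\lambda\le2\theta$, put $z_\lambda\doteq z+\lambda v$. As $z\pm v\in E$, every positive concave function $\phi$ on $E$ satisfies
$$
(1-\lambda)\phi(z)\le\phi(z_\lambda)\le(1+\lambda)\phi(z).
$$
For a constant $C_0$, consider the point
$$
z_\lambda+(1-C_0\theta)\beta(z)\operatorname{sign}(u)+\varsigma\lambda\delta m(z)e_1 .
$$
As $\lambda$ varies, its first coordinate sweeps an interval of length $2\theta s(z)$. For some $\lambda$, that coordinate is a multiple of $\lfloor2\theta s(z)\rfloor_2$, and hence of $\lfloor\theta s(z_\lambda)\rfloor_2$.

Rounding the other coordinates gives $y\in\Lambda(z_\lambda)$ with
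$$
\|y-z_\lambda-(1-C_0\theta)\beta(z)\operatorname{sign}(u)\|_\infty\le2\theta\delta m(z)\le C'\theta\beta(z),
$$
where $C'$ comes from (7). Take $C_0\doteq C'+2$. Then $\|y-z_\lambda\|_\infty\le(1-2\theta)\beta(z)\le\beta(z_\lambda)$, so $y\in Y$. This proves (8) with $C_1\doteq C_0+C'$.

**Step 2: proof of (i).** Suppose that $y,y'$ both attain $h_Y(u)$, where $\|u\|_1=1$. Let them arise from $z,z'\in E$, and put $\bar z\doteq(z+z')/2$. Averaging gives $h_Y(u)\le u^\top\bar z+(\beta(z)+\beta(z'))/2$. By (8),
$$
\beta(z)+\beta(z')\ge2(1-C_1\theta)\beta(\bar z). \tag{9}
$$
Put $X\doteq m(z)/m(\bar z)$ and $W\doteq s(z)/s(\bar z)$, and define $X',W'$ from $z'$ in the same way. Concavity gives $X+X'\le2$ and $W+W'\le2$. The arithmetic–geometric mean inequality and the formula for a variance give
$$
\begin{aligned}
\frac{\beta(z)}{\beta(\bar z)}=X^{1-2\epsilon}W^\epsilon
&\le\big((1-2\epsilon)\sqrt X+\epsilon\sqrt W+\epsilon\big)^2\\
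&\le(1-2\epsilon)X+\epsilon W+\epsilon-\frac\epsilon2\big[(\sqrt X-\sqrt W)^2+(\sqrt X-1)^2\big].
\end{aligned}
$$
Add the same inequality for $z'$ and compare with (9). Each of the four squares is at most $4C_1c_0$, which equals $1/16$ for $c_0\doteq1/(64C_1)$. Thus $X,W,X',W'\ge1/4$, and consequently $y,y'\in\frac14\Lambda(\bar z)$.

Moreover, $(z-z')/2\in M(\bar z)$ and $\beta(z)+\beta(z')\le2\beta(\bar z)$. Hence
$$
|y_1-y_1'|\le Cs(\bar z),\qquad\|y-y'\|_\infty\le Cm(\bar z).
$$
Divide $y-y'$ by $\frac14\lfloor\theta\delta m(\bar z)\rfloor_2$. The result is an integer vector $(j2^k,n_2,\dots,n_{d+1})$ with
$$
|j|\le C/\theta,\qquad|n_i|\le CN/\theta,\qquad2^k=\frac{\lfloor\theta s(\bar z)\rfloor_2}{\lfloor\theta\delta m(\bar z)\rfloor_2}\in[1,4N].
$$
It has the form (3) for a suitable $A_0$.

**Step 3: proof of (ii).** Inequality (8) gives $h_Y\ge h_E$. Conversely, if $\|u\|_1\le d+1$, then (7) gives $z\in E$ and an index $i$ such that
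$$
h_Y(u)\le u^\top z+(d+1)\beta(z)\le u^\top z+C\delta^2+t\mu_i(z).
$$
Choose $v\in M(z)$ with $v_i=\mu_i(z)$. Then
$$
u^\top z+tv_i=\tfrac12(u+te_i)^\top(z+v)+\tfrac12(u-te_i)^\top(z-v)\le h_E(u)+\tfrac12\Delta_{te_i}h_E(u).\qquad∎
$$

### A.2 A local inequality

Suppose that a convex function $g$ is affine on a convex set $S$. A supporting affine function at a relative interior point of $S$ then equals $g$ throughout $S$. Both remaining proofs apply the next lemma to such a function.

**Lemma A.1.** *Let $g$ be convex, let $\ell\le g$ be affine, and suppose that $g(p)=\ell(p)$. If $2(x-p)\in\operatorname{conv}\{\pm v_1,\dots,\pm v_k\}$, then*
$$0\le g(x)-\ell(x)\le\sum_i\Delta_{v_i}g(x).$$

*Proof.* Put $G\doteq g-\ell\ge0$ and $y\doteq x-p$. Since $G(p)=0$, convexity gives $G(p+3y)\ge3G(x)$. Hence
$$\Delta_{2y}g(x)=G(p+3y)+G(p-y)-2G(x)\ge G(x).$$
Now use that $v\mapsto\Delta_vg(x)$ is nonnegative, even and convex. ∎

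### A.3 Proof of Lemma 4.6

Every unblocked $\lambda$ produces a thin, nearly flat tube that avoids the neighborhoods of the segments. If almost all $\lambda$ are unblocked, these tubes fill almost the whole cube, which gives a contradiction.

The small constant $\kappa$ is chosen at the end, and the constants $c,C$ do not depend on it. As $d\ge2$, we can choose $\rho_0$ so that $\rho\le w\le\kappa^3/d$ and $(d+1)\rho\le\kappa/2$.

For at least a fraction $1/d$ of the segments, the norm $\|p_j'-p_j\|_\infty$ is attained in the same coordinate. Keep these segments, relabel that coordinate as the last one, and write $x=(z,t)$.

Shorten each segment to sup-length $\rho/2$, keeping its endpoint $p_j$, and let $o_j$ be its midpoint. The cubes $o_j+[-\rho/4,\rho/4]^d$ have disjoint interiors. With $r\doteq\rho/32$, the set
$$
U\doteq\Omega\cap\bigcup_j\big(o_j+[-r,r]^d\big)\qquad\text{satisfies}\qquad|U|\ge c\tau. \tag{10}
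$$
It suffices to show that at least a fraction $\kappa$ of the pairs $(a,b)$ give a blocked function $\lambda=t-a^\top z-b$.

**Step 1: constructing a tube.** Suppose that (5) fails for $(a,b)$, with some $g$ and $\varphi$. Use the sheared coordinate $s\doteq\lambda(z,t)$ and write $G(z,s)\doteq g(z,t)$. The slab $[0,1]^{d-1}\times[-w,w]$ corresponds to a subset of $\Omega$.

The convex function $(z,u)\mapsto G(z,wu)/w$ is within $\eta$ of $\varphi(u)$ in $L_1([0,1]^{d-1}\times[-1,1])$. By the consequence of (2), a small enough $\eta=\eta(d,\kappa)$ ensures
$$
|G-w\varphi(s/w)|\le\kappa^3w\qquad\text{on }[\kappa/4,1-\kappa/4]^{d-1}\times[-w/2,w/2]. \tag{11}
$$
Convexity then gives
$$
|\partial_iG|\le C\kappa^2w\quad(i<d)\qquad\text{on }[\kappa/2,1-\kappa/2]^{d-1}\times[-w/2,w/2]. \tag{12}
$$

Put $Z\doteq[\kappa,1-\kappa]^{d-1}$. In the sheared coordinates, let $Q_j$ and $Q_j'$ be the cubes centered at the image of $o_j$ with half-sides $\rho/8$ and $\rho/16$, respectively. Since $\|a\|_1\le\kappa$, the $Q_j$ have disjoint interiors. Keep only those meeting $Z\times[-w/4,w/4]$.

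Every point of $Q_j$ has the same $s$-coordinate as some point of the $j$-th segment, at sup-distance at most $\rho/2$. Let $\ell_j$ support $G$ along that segment. Lemma A.1, followed by (1) and (12), gives
$$
\sum_j\int_{Q_j}|G-\ell_j|\le\sum_{i<d}\int_{\bigcup_jQ_j}\Delta_{d\rho e_i}G\le C\kappa^2\rho^2w^2. \tag{13}
$$

Now mollify $G$ and add a small positive multiple of $s^2$. We may thus assume that $G$ is smooth and $G_{ss}>0$, with the right sides of (11)–(13) at most doubled. By (2) and (13), the values of $G_s$ on $Q_j'$ lie in an interval $I_j$, where
$$
\sum_j|I_j|\le C\kappa^2\rho^{1-d}w^2. \tag{14}
$$

Difference quotients in (11) show that $1/8<\pm G_s(z,\pm w/4)\le3$ for $z\in Z$. For each $|y|\le1/8$, the equation $G_s(z,\gamma_y(z))=y$ therefore defines a smooth function $\gamma_y:Z\to(-w/4,w/4)$.

We have $\partial_i\gamma_y=-G_{is}/G_{ss}$, and convexity gives $G_{is}^2\le G_{ii}G_{ss}$. Changing variables from $y$ to $s$ yields
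$$
\int_{-1/8}^{1/8}\!\int_Z|\partial_i\gamma_y|\,dz\,dy\le\int|G_{is}|\le\Big(\int G_{ii}\Big)^{1/2}\Big(\int G_{ss}\Big)^{1/2}\le C\kappa w.
$$
Here the last three integrals are over $Z\times[-w/4,w/4]$, and the final inequality uses (12).

Let $B_y\doteq\{z\in Z:(z,\gamma_y(z))\in\bigcup_jQ_j'\}$. By (14), $\int|B_y|\,dy\le C\kappa^2w^2$. We can therefore fix $y$ so that $\gamma\doteq\gamma_y$ satisfies
$$
|B_y|+\frac1w\sum_{i<d}\int_Z|\partial_i\gamma|\le C\kappa.
$$
Apply the one-dimensional Hardy–Littlewood maximal inequality to $|\partial_i\gamma|$ on every line in direction $e_i$, at level $w/4$. This gives a set $Z_{a,b}\subseteq Z\setminus B_y$ of measure at least $1-C\kappa$ such that
$$
|\gamma(z)-\gamma(z')|\le\tfrac w4\|z-z'\| \tag{15}
$$
whenever $z,z'\in Z_{a,b}$ differ in only one coordinate.

Define the tube
$$
T_{a,b}\doteq\{(z,t):z\in Z_{a,b},\ |t-a^\top z-b-\gamma(z)|\le r/2\}\subseteq\Omega .
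$$
If $(z,t)\in T_{a,b}\cap U$, then $(z,\gamma(z))$ is within sup-distance $r+\kappa r+r/2\le\rho/16$ of the image of some $o_j$. This would put $z$ in $B_y$. Hence $T_{a,b}\cap U=\emptyset$.

**Step 2: counting intersections.** Suppose that at least a fraction $1-\kappa$ of the pairs $(a,b)$ are unblocked. Let $F$ be the sum of the indicators of their tubes.

There are $M^{d-1}$ slopes $a$, where $M\ge\kappa/(dw)\ge\kappa^{-2}$. The number of offsets $b$ is between $(1-4\kappa)/w$ and $1/w$. Put $\Gamma\doteq M^{d-1}r/w$. The choice of $w$ gives $\Gamma\ge1/\kappa$, and
$$
(1-C\kappa)\Gamma\le\int F\le\Gamma .
$$

Tubes with the same slope are disjoint. For $a\ne a'$, write $\|a-a'\|_\infty=|a_i-a_i'|=kw$ with $k\ge1$. Fix a line in $[0,1]^{d-1}$ in direction $e_i$.

Along this line, $(a-a')^\top z$ ranges over an interval of length $kw$. For each $b$, at most $k+3$ offsets $b'$ therefore give tubes that meet above the line.

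For such a pair, let $\psi(z)$ be the difference between the heights of the two central graphs. On the part of the line in $Z_{a,b}\cap Z_{a',b'}$, inequality (15) gives
$$|\psi(z)-\psi(z')|\ge(k-\tfrac12)w\|z-z'\|.$$
The intersection of the two tubes above the line thus has area
$$
\int(r-|\psi|)_+=\int_0^r|\{|\psi|<u\}|\,du\le\frac{r^2}{(k-\frac12)w}.
$$
Summing over the offsets and integrating over the lines gives
$$
\sum_{b,b'}|T_{a,b}\cap T_{a',b'}|\le\frac{r^2}{w^2}\cdot\frac{k+3}{k-\frac12}\le\frac{r^2}{w^2}\Big(1+\frac7k\Big).
$$
For each $a$, at most a fraction $3/\sqrt M$ of the slopes $a'$ have $k\le\sqrt M$. Hence
$$
\int F^2\le\Gamma+\Gamma^2(1+28/\sqrt M)\le(1+29\kappa)\Gamma^2.
$$
By the Cauchy–Schwarz inequality,
$$|\{F>0\}|\ge\frac{(\int F)^2}{\int F^2}\ge1-C\kappa.$$
Since $F=0$ on $U$, it follows that $|U|\le C\kappa$. This contradicts (10) when $\kappa$ is a sufficiently small multiple of $\tau$. ∎

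### A.4 Proof of Lemma 4.7

The map $(\partial_dq,\partial_dq')$ sends coordinate squares to sets of area of order $\zeta$. On fat cells, the corresponding area for $g,g'$ is bounded by a mixed Hessian integral, which is only of order $\zeta^2$.

In this proof, $c,C$ may depend on $\alpha$, but not on the parameters $\zeta,\epsilon,\rho$. Choose $\zeta$ small, then $\epsilon\le c\zeta^2$, and then
$$\rho\doteq c''\min_S\operatorname{diam}S,$$
where $c''$ is a sufficiently small multiple of $\zeta$. Put $r\doteq\alpha\rho$.

If the conclusion fails for a small enough $c_\alpha$, the consequence of (2) gives
$$
|g-q|\le\epsilon,\qquad|g'-q'|\le\epsilon\qquad\text{on }[1/8,7/8]^d. \tag{16}
$$

**Step 1: a lower bound on area.** Let $\ell_S,\ell_S'$ be the affine pieces of $g,g'$ on the core of $S$. Shrinking $S$ toward a point $y\in S$ shows that $S\cap\mathcal B(y,t)$ contains a ball of radius $\alpha t$ whenever $t\le\operatorname{diam}S$. Thus the core meets $\mathcal B(y,\rho)$, and it contains a ball of radius $4\rho$ inside $\mathcal B(y,5\rho/\alpha)$.

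Assign the value $(\partial_d\ell_S,\partial_d\ell_S')\in\mathbb R^2$ to the points of $S$. Let $W(x)$ be the average of these values over $\mathcal B(x,\rho)$. The map $W$ is continuous on $\Omega'\doteq[1/4,3/4]^d$.

Difference quotients of step $\sqrt\epsilon$ in (16) show that the subgradients of $g,g'$ near $\Omega'$ are within $C\sqrt\epsilon$ of $\nabla q,\nabla q'$. Hence $W$ is within $C(\sqrt\epsilon+\rho)$ of
$$L(x_1,x_d)\doteq(x_d,\ x_d+\zeta x_1).$$

Fix the other $d-2$ coordinates. By the choice of parameters, $L^{-1}W$ is within sup-distance $1/8$ of the identity on $[1/4,3/4]^2$. For $y\in[3/8,5/8]^2$, apply Brouwer's theorem to $x\mapsto x+y-L^{-1}W(x)$. It follows that the image of this slice under $W$ contains $L([3/8,5/8]^2)$, which has area $\zeta/16$.

Divide $\Omega'$ into equal cubes $Q$ with centers $x_Q$ and diameters between $\rho/2$ and $\rho$. Integrating over the slices gives
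$$
c\,\zeta\le\rho^{d-2}\sum_Q\operatorname{area}W(Q). \tag{17}
$$

**Step 2: a local upper bound.** For symmetric matrices, define
$$\Phi(H,H')\doteq\operatorname{tr}H\operatorname{tr}H'-\operatorname{tr}(HH').$$
This form is bilinear and nonnegative on positive semidefinite pairs, so it is monotone in each argument on such pairs. For every such pair there is a unit vector $v$ for which $\operatorname{tr}_\perp H\doteq\operatorname{tr}H-v^\top Hv$ satisfies
$$
\operatorname{tr}_\perp H\,\operatorname{tr}H'+\operatorname{tr}H\,\operatorname{tr}_\perp H'\le2\Phi(H,H'). \tag{18}
$$
This is trivial if a trace vanishes. Otherwise, normalize both traces to one, and take a top eigenvector of $\bar H\doteq(H+H')/2$. Its eigenvalue is at least $\operatorname{tr}(\bar H^2)\ge\operatorname{tr}(HH')$, which gives (18).

Put $R\doteq22\sqrt d\,\rho/\alpha$. Let $H_Q,H_Q'$ be the values of the measures $\nabla^2g,\nabla^2g'$ on $\mathcal B(x_Q,R+5\rho)$. Choose $v$ for this pair by (18).

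Consider a cell $S$ meeting $\mathcal B(x_Q,2\rho)$. Map the part of its core in $\mathcal B(x_Q,7\rho/\alpha)$ to the line by $x\mapsto v^\top(x-x_Q)$. By Step 1, the image is an interval of length at least $8\rho$ that meets $[-3\rho,3\rho]$. It therefore contains $[3\rho,4\rho]$ or $[-4\rho,-3\rho]$. Assign $S$ to class $+$ or class $-$ accordingly, choosing either if both apply.

For $S$ in class $\pm$, apply Lemma A.1 on the ball $B_\pm\doteq\mathcal B(x_Q\pm\frac72\rho v,\rho/2)$, using an orthonormal basis of $v^\perp$ scaled by $R$. Together with (1), this gives
$$
\int_{B_\pm}|g-\ell_S|\le C\rho^2\operatorname{tr}_\perp H_Q.
$$
By (2), the slopes of two pieces in the same class differ by at most $C\rho^{1-d}\operatorname{tr}_\perp H_Q$. The same argument on $\mathcal B(x_Q,\rho)$, with a basis of $\mathbb R^d$, bounds the difference between any two of the slopes by $C\rho^{1-d}\operatorname{tr}H_Q$. Both bounds also hold for $g'$ and $H_Q'$.

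The set $W(Q)$ lies in the convex hull of the values assigned to these cells. Join one value from each class by a segment, or take a single point if one class is empty. The hull lies in the Minkowski sum of this segment and an axis-parallel rectangle whose half-sides are the two within-class bounds. By (18),
$$
\operatorname{area}W(Q)\le C\rho^{2-2d}\,\Phi(H_Q,H_Q'). \tag{19}
$$

**Step 3: summation.** Let a tilde denote convolution with a smooth probability density that is supported in $\mathcal B(0,C\rho)$ and is at least $c\rho^{-d}$ on $\mathcal B(0,R+6\rho)$. Then $H_Q\preceq C\rho^d\nabla^2\tilde g(x)$ for $x\in Q$, and likewise for $g'$.

Abbreviate $\Phi[a,b]\doteq\Phi(\nabla^2a,\nabla^2b)$. Fix a smooth cutoff $0\le\chi\le1$ that equals one on $\Omega'$ and is supported in $[1/5,4/5]^d$. Monotonicity of $\Phi$, together with (17) and (19), gives
$$
c\,\zeta\le\int\chi\,\Phi[\tilde g,\tilde g']. \tag{20}
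$$

For smooth $b$, the matrix $(\operatorname{tr}\nabla^2b)I-\nabla^2b$ is divergence free. Two integrations by parts therefore give $\int\chi\,\Phi[a,b]=\int a\,\Phi[\chi,b]$. Since $\Phi[\tilde q,\tilde q']=\zeta^2$,
$$
\int\chi\,\Phi[\tilde g,\tilde g']=\zeta^2\!\int\chi+\int(\tilde g-\tilde q)\,\Phi[\chi,\tilde g']+\int(\tilde g'-\tilde q')\,\Phi[\chi,\tilde q]\le\zeta^2+C\epsilon .
$$
The last step uses (16) and $|\Phi[\chi,\tilde g']|\le C\operatorname{tr}\nabla^2\tilde g'$. This trace has a bounded integral over $[1/5,4/5]^d$, because $\tilde g'$ is convex and bounded on a larger cube.

With (20) and $\epsilon\le c\zeta^2$, we obtain $\zeta\le C\zeta^2$. This is false for sufficiently small $\zeta=\zeta(d,\alpha)$. ∎
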